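\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\val}{\operatorname{val}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Strategy complexity of finite-horizon concurrent stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a concurrent stochastic game, the finite-horizon value can stay far from its limit until the horizon is doubly exponential in the number of states. We show that strategies become simple much earlier. Consider zero-sum games with $n$ states, at most $m\geq 2$ actions per player in each state, and nonzero transition probabilities at least $p$, and let $\kappa=n\ln(2m/p)$. If the objective is to reach a target within $T$ moves, then both players have randomized memoryless $\epsilon$-optimal strategies as soon as $\ln T\geq 12\kappa\epsilon^{-1}\ln(6/\epsilon)$. Hence counter-based strategies with $O(\kappa\epsilon^{-1}\log(2/\epsilon))$ bits of memory suffice for every horizon. We prove a matching lower bound for the reachability player, for all sufficiently small $\epsilon$ and all $n\geq 8\log\epsilon^{-1}$.

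The upper bound follows from a property of all such games with rewards in $[0,1]$: the value with discount factor $H/(H+1)$, for $H>1$, is a $\kappa$-Lipschitz function of $\ln\ln H$. For average payoff, this property implies that the $T$-stage value is within $5\kappa/\ln T$ of the discounted value with $H=T$.
\end{abstract}

\section{Introduction}

\smallskip\noindent{\bf Concurrent stochastic games.}
In a \emph{stochastic game}~\cite{Shapley}, two players repeatedly choose actions at the same time, and the pair of actions determines a reward and a distribution over next states. In a \emph{concurrent reachability game}~\cite{Everett,AHK}, Player~1 tries to reach a target state and Player~2 tries to prevent this. Markov decision processes and simple stochastic games are special cases in which at most one player has a choice in each state. Simultaneous moves force the players to randomize, sometimes with doubly exponentially small probabilities, as Hansen, Kouck\'y and Miltersen showed with the game Purgatory~\cite{HKM}.

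\smallskip\noindent{\bf Finite horizons and memory.}
When the target must be reached within $T$ moves, a counter of $\log T$ bits is enough to play optimally. Chatterjee and Ibsen-Jensen~\cite{CI} asked how large a counter is needed for $\epsilon$-optimal play, in the worst case over $T$. For simple stochastic games with $n$ states their answer is $\Theta(n+\log\log\epsilon^{-1})$ bits. Their upper bound rests on convergence: at long horizons the value is close to its limit, and then no counter is needed.

In concurrent games convergence is far slower. For deterministic transitions and $m$ actions, Hansen, Ibsen-Jensen and Miltersen~\cite{HIM} showed that a horizon of $(1/\epsilon)^{m^{O(n)}}$ brings the value within $\epsilon$ of its limit, and that a doubly exponential horizon can be necessary. The convergence argument therefore gives $m^{O(n)}\log\epsilon^{-1}$ bits, and it cannot give a bound that is subexponential in $n$. We know of no better bound in the literature.

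The same scale appears for general rewards. Bewley and Kohlberg~\cite{BK} proved that $T$-stage values and discounted values have a common limit. Mertens and Neyman~\cite{MN} proved that one strategy is $\epsilon$-optimal for all sufficiently long horizons. Explicit estimates of the limit use doubly exponentially small discount rates~\cite{HKLMT}, and so do the recent approximation results~\cite{AC,IJ}. This leaves open how a game behaves at horizons between exponential and doubly exponential.

\smallskip\noindent{\bf Our contribution.}
Let $p$ be a lower bound on the nonzero transition probabilities, let rewards lie in $[0,1]$, and put $\kappa=n\ln(2m/p)$. Let $u_H$ be the vector of values with discount factor $H/(H+1)$.
\begin{enumerate}
\item \emph{Values vary slowly} (Theorem~\ref{thm:lip}). In every finite zero-sum stochastic game,
\[
\|u_H-u_{H'}\|\leq\kappa\,|\ln\ln H-\ln\ln H'|\qquad\text{for all }H,H'>1.
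\]
The elementary estimate has $\ln H$ in place of $\ln\ln H$. The new one says that doubling $H$ moves the value by at most $\kappa/\ln H$, however far the value is from its limit.

\item \emph{Tight memory bounds} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). In a concurrent reachability game with $\ln T\geq 12\kappa\epsilon^{-1}\ln(6/\epsilon)$, both players have memoryless $\epsilon$-optimal strategies. For sufficiently small $\epsilon$ and $n\geq 8\log\epsilon^{-1}$, the worst-case memory size of $\epsilon$-optimal counter-based strategies is
\[
\Theta\Bigl(n\log\frac mp\cdot\frac1\epsilon\log\frac1\epsilon\Bigr).
\]
The upper bound holds for both players and all $n$, and the lower bound holds for Player~1. Compared with simple stochastic games, the dependence on $n$ remains linear, while the dependence on $\epsilon$ grows from $\log\log\epsilon^{-1}$ to $\epsilon^{-1}\log\epsilon^{-1}$.

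\item \emph{Average payoff} (Theorems~\ref{thm:tauber} and~\ref{thm:window}). For $T\geq2$, the $T$-stage value is within $5\kappa/\ln T$ of $u_T$. Once $\ln T$ exceeds a constant times $\kappa\epsilon^{-2}\ln(10/\epsilon)$, each player has one history-dependent strategy that is $\epsilon$-optimal for all horizons from $T$ to $T^{1+\Omega(\epsilon^2/\kappa)}$. These are counterparts of the theorems of~\cite{BK,MN} that already hold at singly exponential horizons.
\end{enumerate}

To prove the first result, we raise all probabilities of an optimal strategy, and also $H$, to a common power. The payoff is an average over spanning forests, and an entropy estimate bounds how much this average moves. The forest formula is classical~\cite{FW}. Solan~\cite{Solan} used it to prove continuity of the value, and Oliu-Barton~\cite{OB} used it to prove convergence of discounted values. Strategies whose probabilities follow power laws appear in the asymptotic results of~\cite{OB,FM}. The new step is the entropy estimate, which applies to every memoryless strategy at every discount factor. Our lower bound uses a variant of Purgatory. The third result inserts the first into arguments of Neyman~\cite{Neyman} and of Mertens and Neyman~\cite{MN}.

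\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:def} fixes the model. Section~\ref{sec:lip} proves the Lipschitz bound, Section~\ref{sec:counter} proves the upper and lower bounds on memory, and Section~\ref{sec:avg} treats average payoff.

\section{Definitions}\label{sec:def}

We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm.

\smallskip\noindent{\em Stochastic games.}
A game $G$ has a finite set $S$ of states and, in each state, a finite nonempty set of actions for each player. At time $t=0,1,\dots$, in state $s_t$, the players simultaneously choose actions $a$ and $b$. Player~2 pays Player~1 the reward $g_t=g(s_t,a,b)\in[0,1]$, and $s_{t+1}$ is drawn from a distribution $q(\cdot\mid s_t,a,b)$. For $m\geq2$ and $0<p\leq1$, we call $G$ an \emph{$(n,m,p)$-game} if it has at most $n$ states, each action set has at most $m$ elements, and each nonzero transition probability is at least $p$. Throughout,
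\[
\kappa=n\ln(2m/p)>1 .
\]

\smallskip\noindent{\em Strategies.}
A \emph{strategy} maps each history of states and actions to a distribution over the actions available in the current state. It is \emph{Markov} if it depends only on the time and the current state, and \emph{memoryless} if it depends only on the current state. It is \emph{pure} if it never randomizes. For a given payoff and start state, a strategy is \emph{$\epsilon$-optimal} if it guarantees the value up to $\epsilon$ against every strategy of the opponent.

\smallskip\noindent{\em Counter-based strategies.}
A \emph{counter-based strategy} has a finite set $\mathcal M$ of memory states, an initial memory state, and an update function $\sigma_u:\mathcal M\to\mathcal M$ that is applied after each move. Its distribution over actions depends on the current memory state and the current state of the game. Its \emph{memory size} is $\log|\mathcal M|$. This is the notion of~\cite{CI}, with randomized actions allowed. As there, the strategy may depend on the horizon, and the description of its choices does not count as memory.

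\smallskip\noindent{\em Finite-horizon reachability.}
A \emph{reachability game} has an absorbing target state $\perp$, with reward $1$ in $\perp$ and reward $0$ elsewhere. Let $\tau$ be the first time $t$ with $s_t=\perp$. In the game $G^T$ the payoff is $\Pr(\tau\leq T)$. By backward induction $G^T$ has a value $\val(G^T)$, and both players have optimal Markov strategies. For $T\geq1$ these can be implemented as counter-based strategies with $T$ memory states.

\smallskip\noindent{\em Discounted and average payoff.}
For real $H>0$, the \emph{$H$-discounted payoff} from state $s$ under strategies $x,y$ is
\[
\gamma_H(s,x,y)=\E\sum_{t\geq0}\frac1{H+1}\Bigl(\frac H{H+1}\Bigr)^t g_t ,
\]
and $u_H(s)$ is its value. The \emph{$T$-stage game} has payoff $\frac1T\E\sum_{t<T}g_t$ and value $\bar v_T(s)$. For $f\in\mathbb R^S$, let $\Psi(f)(s)$ be the value of the matrix game with entries $g(s,a,b)+\sum_{s'}q(s'\mid s,a,b)f(s')$. We use the following standard facts~\cite{Shapley,Puterman}. The map $\Psi$ is nonexpansive, and
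\begin{equation}\label{eq:shapley}
T\bar v_T=\Psi^T(0),\qquad (H+1)u_H=\Psi(Hu_H).
\end{equation}
Playing optimally in the matrix games of $\Psi(Hu_H)$ is a memoryless strategy that is optimal for the $H$-discounted payoff from every state. For this payoff, every memoryless strategy has a pure memoryless best reply.

\section{A Lipschitz bound on discounted values}\label{sec:lip}

We first write the discounted payoff as an average over forests. We then bound the change in this average when a strategy is raised to a power.

\smallskip\noindent{\em Forests.}
Fix $H>0$, a memoryless strategy $x$ of Player~1, and a pure memoryless strategy $y$ of Player~2. For each state $s$ and each action $a$ with $x(a\mid s)>0$, we create the following weighted arcs out of $s$.
\begin{itemize}
\item A \emph{stop arc}, with weight $x(a\mid s)/H$ and label $g(s,a,y(s))$.
\item For each $s'$ with $q(s'\mid s,a,y(s))>0$, an arc to $s'$ with weight $x(a\mid s)\,q(s'\mid s,a,y(s))$.
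\end{itemize}
A \emph{forest} $F$ selects one arc out of each state so that no cycle or loop is formed. Its weight $w(F)$ is the product of the weights $w(e)$ of its arcs. The path in $F$ from a state $s$ ends with a stop arc, whose label we denote by $g_F(s)$. The next lemma is a form of the formula in~\cite[Chapter~6]{FW}. We include its short proof.

\begin{lemma}\label{lem:forest}
For every state $s$ we have $\gamma_H(s,x,y)=\sum_Fw(F)g_F(s)\big/\sum_Fw(F)$.
\end{lemma}

\begin{proof}
For $f\in\mathbb R^S$ and an arc $e$, let $f(e)$ be the label of $e$ if $e$ is a stop arc, and the value of $f$ at the head of $e$ otherwise. The equations
\[
\sum_{e\text{ out of }s}w(e)\bigl(f(e)-f(s)\bigr)=0\qquad(s\in S)
\]
say that $(H+1)f(s)=\E[g_0+Hf(s_1)\mid s_0=s]$. Their unique solution is the discounted payoff. It therefore suffices to show, for each $s$, that
\[
\sum_F\ \sum_{e\text{ out of }s}w(F)w(e)\bigl(g_F(e)-g_F(s)\bigr)=0 .
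\]
If $e$ has a head and the path in $F$ from that head visits $s$, then the term is zero. For any other pair $(F,e)$, let $e'$ be the arc of $F$ out of $s$, and obtain $F'$ from $F$ by replacing $e'$ with $e$. Then $F'$ is a forest, and $(F,e)\mapsto(F',e')$ is an involution on these pairs. It preserves $w(F)w(e)$, and it satisfies $g_{F'}(s)=g_F(e)$ and $g_{F'}(e')=g_F(s)$. So the terms cancel.
\end{proof}

For $\theta>0$, let $x^\theta$ be the memoryless strategy in which $x^\theta(a\mid s)$ is proportional to $x(a\mid s)^\theta$.

\begin{lemma}\label{lem:power}
In an $(n,m,p)$-game, for all $H,x,y$ as above, all states $s$ and all $\theta>0$,
\[
|\gamma_{H^\theta}(s,x^\theta,y)-\gamma_H(s,x,y)|\leq\kappa\,|\ln\theta| .
\]
\end{lemma}

\begin{proof}
Write $w(F)=c(F)z(F)$, where $c(F)$ collects the transition probabilities and $z(F)>0$ collects the factors $x(a\mid\cdot)$ and $1/H$. In each state, an action contributes a factor $1$ to $c$ on its stop arc, and factors with sum $1$ on its other arcs. Hence
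\begin{equation}\label{eq:c}
c(F)\geq p^n\qquad\text{and}\qquad\sum_Fc(F)\leq(2m)^n .
\end{equation}

Replacing $(H,x)$ by $(H^\theta,x^\theta)$ leaves the set of forests unchanged. A forest has exactly one arc out of each state, so the normalizing constants of $x^\theta$ multiply all forest weights by the same number. By Lemma~\ref{lem:forest},
\[
f(\theta):=\gamma_{H^\theta}(s,x^\theta,y)=\sum_F\mu_\theta(F)g_F(s),
\qquad\text{where}\quad
\mu_\theta(F)=\frac{c(F)z(F)^\theta}{\sum_{F'}c(F')z(F')^\theta}.
\]
Let $F$ be random with distribution $\mu_\theta$. Differentiating gives $f'(\theta)=\Cov\bigl(g_F(s),\ln z(F)\bigr)$. Now consider
\[
X(F)=\ln\frac{c(F)}{p^n\mu_\theta(F)} .
\]
It equals $-\theta\ln z(F)$ plus a term that does not depend on $F$. By~\eqref{eq:c} we have $X\geq0$. By Jensen's inequality and~\eqref{eq:c},
\[
\E X\leq\ln\Bigl(p^{-n}\sum_Fc(F)\Bigr)\leq\kappa .
\]
Since $g_F(s)\in[0,1]$, we obtain
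\[
|\theta f'(\theta)|=\bigl|\E\bigl[(g_F(s)-\E g_F(s))\,X\bigr]\bigr|\leq\E X\leq\kappa .
\]
Integrating between $1$ and $\theta$ proves the lemma.
\end{proof}

\begin{theorem}[Lipschitz bound]\label{thm:lip}
In every $(n,m,p)$-game and for all $H,H'>1$,
\[
\|u_H-u_{H'}\|\leq\kappa\,|\ln\ln H-\ln\ln H'| .
\]
\end{theorem}

\begin{proof}
Let $\theta=\ln H'/\ln H$, so that $H'=H^\theta$. Let $x$ be a memoryless optimal strategy for the $H$-discounted payoff. Let $y$ be a pure memoryless best reply to $x^\theta$ for the $H'$-discounted payoff. By Lemma~\ref{lem:power}, for every $s$,
\[
u_{H'}(s)\geq\gamma_{H'}(s,x^\theta,y)\geq\gamma_H(s,x,y)-\kappa|\ln\theta|\geq u_H(s)-\kappa|\ln\theta| .
\]
Exchanging $H$ and $H'$ gives the other inequality.
\end{proof}

\section{Tight bounds on counter-based strategies for reachability}\label{sec:counter}

We begin with the upper bound. Player~1 plays as in a discounted game that is somewhat shorter than $T$, and Player~2 as in one that is somewhat longer. By Theorem~\ref{thm:lip}, these two games have almost the same value.

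\begin{theorem}[Upper bound]\label{thm:upper}
Let $G$ be an $(n,m,p)$-reachability game and let $0<\epsilon<1$.
\begin{enumerate}
\item If $\ln T\geq12\kappa\epsilon^{-1}\ln(6/\epsilon)$, then each player has a memoryless strategy that is $\epsilon$-optimal in $G^{T'}$ for all start states and all horizons $T'$ with $T\leq T'\leq T^{1+\epsilon/(6\kappa)}$.
\item For every $T\geq1$, each player has an $\epsilon$-optimal counter-based strategy in $G^T$ of memory size at most $12\kappa\epsilon^{-1}\log(6/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In a reachability game, $\gamma_H=\E\beta^\tau$ with $\beta=H/(H+1)$. Bernoulli's inequality gives $\beta^{T'}\leq H/T'$ and $1-\beta^{T'}\leq T'/H$. Thus, for every pair of strategies,
\begin{equation}\label{eq:sandwich}
\gamma_H-H/T'\ \leq\ \Pr(\tau\leq T')\ \leq\ \gamma_H+T'/H .
\end{equation}

For the first part, let $K=6/\epsilon$, $\theta=\epsilon/(6\kappa)$, $H_1=T/K$ and $H_2=KT^{1+\theta}$. Let Player~$i$ use a memoryless optimal strategy for the $H_i$-discounted payoff. By~\eqref{eq:sandwich}, from a state $s$ in $G^{T'}$, Player~1 guarantees at least $u_{H_1}(s)-\epsilon/6$ and Player~2 concedes at most $u_{H_2}(s)+\epsilon/6$. The assumption on $T$ gives $H_1\geq\sqrt T>1$. By Theorem~\ref{thm:lip},
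\[
\|u_{H_2}-u_{H_1}\|\leq\kappa\,\frac{\ln H_2-\ln H_1}{\ln H_1}\leq2\kappa\theta+\frac{4\kappa\ln K}{\ln T}\leq\frac{2\epsilon}3 .
\]
The two guarantees therefore differ by at most $\epsilon$. The value lies between them, so both strategies are $\epsilon$-optimal.

For the second part, either the first part applies, or $\log T<12\kappa\epsilon^{-1}\log(6/\epsilon)$. In the latter case we use an optimal Markov strategy.
\end{proof}

We now turn to the lower bound. In the game below, Player~1 gains by taking more risk as the deadline approaches. A small counter makes the risk periodic in time. Player~2 then either lets the time run out or exploits the riskiest rounds of each period.

\smallskip\noindent{\em Family of games for the lower bound.}
Let $k\geq60$, $r\geq k+1$ and $m\geq2$ be integers, let $p\in(0,\frac12]\cup\{1\}$, and put $\ell=k+r$. The game $L(k,r)$ has the states $a_1,\dots,a_\ell$ and $b_1,\dots,b_{\ell-1}$, the target $a_0=\perp$, and an absorbing trap. The start state is $a_\ell$, which we also call $b_0$. From $a_j$, to \emph{advance} is to move to $a_{j-1}$, and to \emph{reset} is to move to $b_{j-1}$.
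\begin{itemize}
\item For $j\geq1$, the state $b_j$ moves to $b_{j-1}$.
\item The states $a_1,\dots,a_r$ are \emph{lotteries}. Each player picks one of $m$ actions. If the picks agree, the play advances with probability $p$. In all other cases it resets.
\item For $1\leq i\leq k$, the state $a_{r+i}$ is \emph{level $i$}. As in Purgatory~\cite{HKM}, Player~1 picks a row and Player~2 a column of the table
\[
\begin{array}{c|cc}
&\text{wait}&\text{test}\\\hline
\text{safe}&\text{reset}&\text{advance}\\
\text{bold}&\text{advance}&\text{trap}
\end{array}
\]
\end{itemize}
This is a $(2\ell+1,m,p)$-game. Play proceeds in \emph{rounds} of exactly $\ell$ moves. After a round the play is in $\perp$, in the trap, or back in $a_\ell$. Either player can make a lottery advance with probability exactly $p/m$ by picking uniformly.

Fix a real number $\omega\in(0,\frac12]$, and put
\[
D=2^k,\qquad\eta=(p/m)^r\leq\frac1{2D},\qquad N_0=\eta^{-D}\omega^{1-D},\qquad N=\lceil N_0\rceil,\qquad T=N\ell .
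\]
We measure the chance of missing the target by its odds: odds $o$ correspond to the probability $\psi(o)=o/(1+o)$. The next two lemmas concern the odds
\[
o_1=\omega\,D^{-1/(2(D-1))}\qquad\text{and}\qquad o_2=\omega\,12^{-1/(D-1)},
\]
which satisfy $\omega/2\leq o_1<o_2\leq\omega$.

\begin{lemma}\label{lem:value}
We have $\val(L(k,r)^T)>1-\psi(o_1)$.
\end{lemma}

\begin{proof}
For $v\in[0,1]$, let $\Phi(v)$ be the value of one round in which the target pays $1$, the trap pays $0$ and a reset pays $v$. The values $v_h$ with $h$ rounds to go satisfy $v_0=0$ and $v_{h+1}=\Phi(v_h)$.

Within a round, the state $a_r$ has value $f_0=v+\eta(1-v)$. Level $i$ has value
\[
f_i=\val\begin{pmatrix}v&f_{i-1}\\ f_{i-1}&0\end{pmatrix}=\frac{f_{i-1}^2}{2f_{i-1}-v}.
\]
Indeed, $f_{i-1}\geq v$ and $f_{i-1}>0$ by induction, and either player equalizes by using the second action with probability $(f_{i-1}-v)/(2f_{i-1}-v)$. It follows that $1-v/f_i=(1-v/f_{i-1})^2$. Since $\Phi(v)=f_k$, we get
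\[
\Delta(v):=\Phi(v)-v=\Phi(v)\,(1-v/f_0)^D .
\]
The function $\Delta$ is positive on $[0,1)$. It is nonincreasing, because the value $\Phi$ is $1$-Lipschitz in the payoff $v$. For $v=1/(1+o)$ with $0<o\leq1$, the inequality $(1+\eta)^D\leq2$ gives
\begin{equation}\label{eq:delta}
\Delta(v)\geq\frac12\Bigl(\frac{\eta o}{1+\eta o}\Bigr)^D\geq\frac{(\eta o)^D}4 .
\end{equation}

As $\Delta$ is nonincreasing, $\int_{v_h}^{v_{h+1}}dv/\Delta(v)\geq1$ for each $h$. Suppose that $v_N\leq1/(1+o_1)$. We split the integral at $\frac12$, substitute $v=1/(1+o)$ above $\frac12$, and apply~\eqref{eq:delta}:
\[
N\leq\int_0^{1/(1+o_1)}\frac{dv}{\Delta(v)}
\leq2\eta^{-D}+\int_{o_1}^{\infty}\frac{4\,do}{(\eta o)^D}
=N_0\Bigl(2\omega^{D-1}+\frac{4\sqrt D}{D-1}\Bigr)<N_0 .
\]
This is a contradiction, so $v_N>1/(1+o_1)=1-\psi(o_1)$.
\end{proof}

\begin{lemma}\label{lem:exploit}
Let $\sigma$ be a counter-based strategy of Player~1 with at most $N_0/D$ memory states. Then Player~2 has a reply for which $\Pr(\tau\leq T)\leq1-\psi(o_2)+\omega/D$.
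\end{lemma}

\begin{proof}
Number the rounds from $0$. Level $i$ can be visited at only one time in round $h$, so $\sigma$ plays bold there with some fixed probability $x_i(h)$. The memory at the start of a round determines these probabilities and the memory at the start of the next round. Hence there are $J\geq0$ and $P\geq1$ with $J+P\leq N_0/D$ such that $x_i(h+P)=x_i(h)$ for all $i$ and all $h\geq J$.

Player~2 will pick uniformly in all lotteries. If Player~2 waits at every level of round $h$, then this round, once started, reaches the target with probability $w_h=\eta\prod_ix_i(h)$. Let
\[
w^*=\eta^Do_2^{D-1}=\frac1{12N_0}.
\]
We call round $h$ \emph{heavy} if $w_h>w^*$, and \emph{light} otherwise.

Consider a heavy round, and write $x_i=x_i(h)$ and $Z_i=o_2\eta\prod_{j\leq i}x_j$. Some level $i$ has $x_i>Z_{i-1}$. Otherwise $Z_i\leq Z_{i-1}^2$ for all $i$, which gives $o_2w_h=Z_k\leq(o_2\eta)^D$ and so $w_h\leq w^*$. To \emph{attack} the round, Player~2 tests at this level and waits at all others. The probabilities $X_h$ of entering the trap and $W_h$ of reaching the target in this round then satisfy
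\begin{equation}\label{eq:attack}
X_h=\prod_{j\geq i}x_j\geq\frac{w_h}\eta,
\qquad
o_2W_h\leq Z_{i-1}\prod_{j>i}x_j\leq X_h .
\end{equation}
In rounds that are not attacked, Player~2 waits at every level. Let $\bar w$ be the average of $w_h$ over $J\leq h<J+P$. We distinguish two cases.

\smallskip\noindent{\em Case 1: $\bar w\leq2w^*$.}
Player~2 attacks the heavy rounds before round $J$ and no others. Let $\alpha$ be the probability of reaching the target in a light round before round $J$. Then $\alpha\leq Jw^*\leq1/D$. Given that round $J$ starts in $a_\ell$, the target is reached in time with probability at most $(N+P)\bar w\leq3N_0\cdot2w^*=\frac12$. On this event, missing the deadline is thus at least as likely as meeting it.

\smallskip\noindent{\em Case 2: $\bar w>2w^*$.}
Player~2 attacks all heavy rounds. Let $\alpha$ be the probability of reaching the target in a light round. In any $P$ consecutive rounds from round $J$ on, the heavy rounds have $\sum w_h\geq Pw^*$. By~\eqref{eq:attack}, the play survives these $P$ rounds with probability at most $e^{-Pw^*/\eta}$. Using $1/(1-e^{-z})\leq1+1/z$, the expected number of rounds that start in $a_\ell$ is at most
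\[
J+\frac P{1-e^{-Pw^*/\eta}}\leq J+P+\frac\eta{w^*} .
\]
Hence $\alpha\leq(J+P)w^*+\eta\leq1/D$.

\smallskip
Let $Q=\Pr(\tau>T)$. The plays that meet the deadline and are not counted in $\alpha$ have probability at least $1-Q-\alpha$. They reach the target in an attacked round or, in Case~1, from round $J$ on. By~\eqref{eq:attack}, the trap has at least $o_2$ times the probability of the first kind. In Case~1, running out of time outside the trap has at least the probability of the second kind. Since $o_2\leq1$, in both cases $Q\geq o_2(1-Q-\alpha)$. Therefore $Q\geq(1-\alpha)\psi(o_2)\geq\psi(o_2)-\omega/D$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\epsilon\leq\omega k/(50D)$, then every $\epsilon$-optimal counter-based strategy of Player~1 in $L(k,r)^T$ has memory size at least $(D-1)\log\frac1{\eta\omega}$.
\end{lemma}

\begin{proof}
Since $k\geq60$, we have $\sqrt D/12\geq D^{1/4}$, and so
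\[
\frac{o_2}{o_1}=\Bigl(\frac{\sqrt D}{12}\Bigr)^{1/(D-1)}\geq1+\frac{\ln D}{4D}.
\]
Also $o_1\geq\omega/2$, and $\psi'\geq\frac49$ on $[0,\frac12]$. Thus
\[
\psi(o_2)-\psi(o_1)-\frac\omega D\geq\frac\omega D\Bigl(\frac{k\ln2}{18}-1\Bigr)\geq\frac{\omega k}{50D}\geq\epsilon .
\]
By Lemmas~\ref{lem:value} and~\ref{lem:exploit}, an $\epsilon$-optimal counter-based strategy has more than $N_0/D$ memory states. Finally, $N_0/D\geq\eta N_0=(\eta\omega)^{1-D}$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $\epsilon_0,c>0$ with the following property. For all $0<\epsilon\leq\epsilon_0$, $n\geq244$, $m\geq2$ and $0<p\leq1$, there are an $(n,m,p)$-reachability game and a horizon for which every $\epsilon$-optimal counter-based strategy of Player~1 has memory size at least
\[
c\,\kappa\,\epsilon^{-1}\log\epsilon^{-1}\quad\text{if }n\geq8\log\epsilon^{-1},
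\qquad\text{and}\qquad
2^{cn}\log\epsilon^{-1}\quad\text{otherwise.}
\]
\end{theorem}

\begin{proof}
If $\frac12<p<1$, we replace $p$ by $1$, which changes $\kappa$ by a factor of at most $2$. Let $r=\lfloor n/4\rfloor\geq61$. For $60\leq k\leq r-1$, the game $L(k,r)$ has at most $n$ states. Let $k^*$ be the largest integer with $k^*/2^{k^*}\geq100\epsilon$. Then $2^{k^*}=\Theta(\epsilon^{-1}\log\epsilon^{-1})$ and $k^*=(1+o(1))\log\epsilon^{-1}$ as $\epsilon\to0$. In particular, $k^*\geq60$ for small $\epsilon$.

Suppose that $n\geq8\log\epsilon^{-1}$. Then $k^*\leq r-1$ for small $\epsilon$. Lemma~\ref{lem:gap} with $k=k^*$ and $\omega=\frac12$ gives memory size at least
\[
(2^{k^*}-1)\,r\log(m/p)=\Omega(\kappa\,\epsilon^{-1}\log\epsilon^{-1}).
\]

Otherwise let $k=\min\{k^*,r-1\}=\Omega(n)$ and $\omega=50\epsilon2^k/k$. Then $\omega\leq\frac12$ because $k\leq k^*$, and $\eta\omega\leq\epsilon$ because $\eta\leq2^{-k}$. Lemma~\ref{lem:gap} gives memory size at least $(2^k-1)\log\epsilon^{-1}$.
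\end{proof}

The first bound matches Theorem~\ref{thm:upper} up to an absolute constant. Applied with a fixed $\epsilon$, it also shows that for large $n$ the constant $\kappa$ in Theorem~\ref{thm:lip} is optimal up to an absolute factor. For $m=2$ and $p=1$, the second bound matches the bound $2^{O(n)}\log\epsilon^{-1}$ that follows from~\cite{HIM}, up to the constant in the exponent.

\section{Bounds for finite-horizon games with average payoff}\label{sec:avg}

We now return to arbitrary rewards in $[0,1]$. We first compare $T$-stage values with discounted values, using a telescoping argument of Neyman~\cite{Neyman}.

\begin{theorem}\label{thm:tauber}
In every $(n,m,p)$-game and for all integers $T\geq2$, we have $\|\bar v_T-u_T\|\leq5\kappa/\ln T$.
\end{theorem}

\begin{proof}
Let $R_t=t\|\bar v_t-u_t\|$. By~\eqref{eq:shapley} and nonexpansiveness,
\[
R_{t+1}\leq\|\Psi(t\bar v_t)-\Psi(tu_t)\|+(t+1)\|u_t-u_{t+1}\|\leq R_t+(t+1)\|u_t-u_{t+1}\| .
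\]
Let $t_0=\lceil\sqrt T\rceil$, so that $2\leq t_0\leq T$. For $t\geq t_0$, Theorem~\ref{thm:lip} bounds the last term by $(t+1)\kappa/(t\ln t)\leq3\kappa/\ln T$. Since $R_{t_0}\leq t_0\leq2\sqrt T$, we get
\[
\frac{R_T}T\leq\frac2{\sqrt T}+\frac{3\kappa}{\ln T}\leq\frac{5\kappa}{\ln T}.\qedhere
\]
\end{proof}

Next we show that a rough knowledge of the horizon is enough to play well. The strategy is that of Mertens and Neyman~\cite{MN}, which becomes more patient when rewards exceed the current value. We run it over a range of discount factors on which Theorem~\ref{thm:lip} controls the value.

\begin{theorem}\label{thm:window}
Consider an $(n,m,p)$-game, let $0<\epsilon<1$, and put $\delta=\epsilon/10$. If $\ln T\geq192\kappa\delta^{-2}\ln\delta^{-1}$, then each player has a strategy that is $\epsilon$-optimal in the $T'$-stage game for all start states and all $T'$ with $T\leq T'\leq T^{1+\delta^2/(24\kappa)}$.
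\end{theorem}

\begin{proof}
Let $\Lambda=\delta^2\ln T/(8\kappa)\geq24\ln\delta^{-1}$ and $c_0=Te^{-\Lambda/3}$. Then $c_0\geq\sqrt T\geq4/\delta$, and the horizons in question satisfy $T\leq T'\leq Te^{\Lambda/3}$.

Player~1 maintains a number $c_t\geq c_0$. At time $t$, let $H_t=\Lambda c_t/\delta$ and $U_t=u_{H_t}(s_t)$. Player~1 plays optimally in the matrix game of $\Psi(H_tu_{H_t})(s_t)$, and then sets
\[
d_t=g_t-U_t+3\delta\in[-1,2],\qquad c_{t+1}=\max\{c_0,\,c_t+d_t\}.
\]
Fix a strategy of Player~2. For $t\leq T'$ we have $c_t\leq c_0+2T'\leq3c_0e^{2\Lambda/3}\leq c_0e^\Lambda$. So the potential
\[
Y_t=U_t+\frac\delta\Lambda\ln\frac{c_t}{c_0}
\]
satisfies $U_t\leq Y_t\leq U_t+\delta$. Its increment $Y_{t+1}-Y_t$ is the sum of three terms. With $\E_t$ denoting expectation given the history up to $s_t$, they satisfy
\begin{align*}
\E_t\bigl[u_{H_t}(s_{t+1})-U_t\bigr]&\geq\frac{\E_t[U_t-g_t]}{H_t}=\frac{3\delta-\E_td_t}{H_t},\\
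u_{H_{t+1}}(s_{t+1})-u_{H_t}(s_{t+1})&\geq-\frac{\kappa\,|\ln(c_{t+1}/c_t)|}{\ln c_0}\geq-\frac{8\kappa}{c_t\ln T}=-\frac\delta{H_t},\\
\frac\delta\Lambda\ln\frac{c_{t+1}}{c_t}&\geq\frac{d_t-d_t^2/c_t}{H_t}\geq\frac{d_t-\delta}{H_t}.
\end{align*}
The first line follows from~\eqref{eq:shapley}. The second uses Theorem~\ref{thm:lip}, together with $H_t,H_{t+1}\geq c_0$ and $|\ln(c_{t+1}/c_t)|\leq4/c_t$. The third uses $\ln(1+z)\geq z-z^2$ for $|z|\leq\frac12$. Adding them gives $\E_t[Y_{t+1}-Y_t]\geq\delta/H_t$.

This has two consequences. First, $\E U_t\geq U_0-\delta$ for $t\leq T'$. Second, $\E\sum_{t<T'}1/H_t\leq2/\delta$. Hence the number $B$ of times $t<T'$ with $c_t=c_0$ satisfies
\[
\E B\leq\frac{2H_0}\delta=\frac{2\Lambda e^{-\Lambda/3}T}{\delta^2}\leq\frac{6e^{-\Lambda/6}T}{\delta^2}\leq6\delta^2T\leq\delta T' .
\]

If $c_{t+1}>c_0$, then $d_t=c_{t+1}-c_t$. Otherwise $d_t\geq c_{t+1}-c_t-1$, and this happens for at most $B$ times $t<T'$. So $\sum_{t<T'}d_t\geq-B$, and
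\[
\E\sum_{t<T'}g_t\geq\sum_{t<T'}\E U_t-3\delta T'-\E B\geq(U_0-5\delta)\,T' .
\]
The same construction, with the players exchanged and rewards $1-g$, lets Player~2 hold the average payoff to at most $U_0+5\delta$. The two guarantees differ by $\epsilon$, so both strategies are $\epsilon$-optimal.
\end{proof}

\section{Conclusion}

The discounted value of a finite zero-sum stochastic game is Lipschitz in $\ln\ln H$, with a constant that is linear in the number of states for fixed $m$ and $p$. For reachability, this makes memoryless strategies $\epsilon$-optimal at singly exponential horizons. For small $\epsilon$ and $n\geq8\log\epsilon^{-1}$, the resulting bound on counter-based strategies is tight up to a constant factor. Our lower bound does not cover strategies whose memory observes the play, and it concerns only Player~1. In our example, the factor $\log\epsilon^{-1}$ comes from the advantage of taking more risk near the deadline. We expect that Player~2 has no comparable advantage.

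\begin{conjecture}
In every finite-horizon $(n,m,p)$-reachability game, Player~2 has an $\epsilon$-optimal counter-based strategy of memory size $O(\kappa/\epsilon)$.
\end{conjecture}

\end{document}
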